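\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{The Exact Price of Tuning a Soft Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Soft thresholding is the denoising step of approximate message passing, and a parameter-free algorithm has to learn its threshold from the data. For a signal in $\mathbb{R}^N$ observed in standard Gaussian noise, existing guarantees bound the resulting excess in total squared error by roughly $\sqrt N$. In this paper, we determine the smallest possible worst-case excess, including its constant. Over all signals it is asymptotic to $2(\pi a)^{-2}(\log N)^2\log\log N$, where $a\tanh a=1$. We also find the constant for every fixed fraction of non-zero entries. Over signals with at most $N^\beta$ non-zero entries the excess is asymptotic to $\pi^{-2}(1-\sqrt\beta)^{-1}\log N\log\log N$. One explicit rule attains all of these values without knowing the sparsity. The rule rests on a hidden convexity: the risk, which is only quasi-convex in the threshold, is a strictly convex function of the false alarm probability for every signal.
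\end{abstract}

\section{Introduction}

\subsection{Motivation}
Suppose that we observe $\tilde x=x_o+w$, where $x_o\in\mathbb{R}^N$ is unknown and $w\sim N(0,I)$. Let $\eta(y;\tau)=\mathrm{sgn}(y)(|y|-\tau)_+$ act component-wise. For $\tau\in[0,\infty]$, the loss and the risk of soft thresholding are
\[
L(\tau)=\|\eta(\tilde x;\tau)-x_o\|_2^2,\qquad R(\tau)=\bE L(\tau).
\]
We do not divide by $N$. The minimizer $\tau_{opt}$ of $R$ depends on $x_o$, so it has to be replaced by a \emph{tuning rule} $\hat\tau=\hat\tau(\tilde x)$.

Mousavi, Maleki and Baraniuk \cite{MMB} reduce the tuning of approximate message passing (AMP) to this problem. They use the quasi-convexity of $R$ to replace the minimization of Stein's unbiased risk estimate (SURE) by a search for the zero of an estimated derivative. Their reason is computational. Their statistical benchmark is the minimizer of SURE, for which $R(\hat\tau)-R(\tau_{opt})=\mathcal{O}(N^{1/2+\epsilon})$ with high probability when $\tau_{opt}$ is bounded.

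Their approach suggests a statistical question. If only the sign of $R'$ has to be learned, how small can the \emph{regret} $\bE R(\hat\tau)-R(\tau_{opt})$ be? The objective of this paper is to answer this question exactly. We show the following.
\begin{itemize}
\item[(i)] The quasi-convexity of $R$ is convexity in another parameter, and this parameter does not depend on the signal (Theorem \ref{thm:convex}).
\item[(ii)] The minimax regret is polylogarithmic in $N$ and contains a factor $\log\log N$. We compute it up to a factor $1+o(1)$ for unrestricted signals, for linear sparsity, and for polynomial sparsity (Theorem \ref{thm:main}).
\item[(iii)] A rule that uses only the sign of an estimated derivative is asymptotically minimax in all of these classes at once. This remains true if we compare its loss with that of the best threshold in hindsight.
\end{itemize}

\subsection{Implications for AMP}
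In the state evolution of AMP, the optimal sequence of thresholds is obtained by minimizing a soft thresholding risk at each iteration \cite{MMB,MMB18}. Theorem \ref{thm:convex} applies to every signal distribution with a finite second moment. Hence each of these steps is a strictly convex problem in the false alarm probability. Our regret bounds concern the exactly Gaussian denoising problem, as does Section 3 of \cite{MMB}. We do not claim them for the iterates of AMP at finite $N$, whose noise is only approximately Gaussian.

\subsection{Related Work}
The quasi-convexity of $R$ is due to \cite{MMBpath,MMB18}. We are not aware of an earlier statement of the convexity, or of a determination of the minimax regret even up to logarithmic factors. The closest statistical results fall into three groups.
\begin{itemize}
\item[(i)] The first group uses SURE. The oracle inequality of Donoho and Johnstone \cite{DJ} has a remainder of order $N^{1/2}(\log N)^{5/2}$. SURE tuning is studied further in \cite{TR,BZ}. Estimates of the derivative of the risk are shown to be consistent in \cite{MMB,SUGAR}.
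\item[(ii)] The second group uses multiple testing. Jiang and Zhang \cite{JZ13} study the regret that we call $\cE_2$ below. They show that a threshold based on the false discovery rate has regret $o(\min R)$ when $1\ll\min R\ll N$. Our bounds are polylogarithmic whatever the size of $\min R$.
\item[(iii)] The third group allows arbitrary estimators. Empirical Bayes methods compete with all separable denoisers at a polylogarithmic cost under tail conditions on the signal \cite{JZ09}, and lower bounds for that problem appear in \cite{PW}. These methods do not output a threshold, and the lower bounds concern a stronger oracle than ours.
\end{itemize}

Several of our tools are borrowed. Sinc kernels estimate Gaussian mixture densities at a nearly parametric rate \cite{Zhang,Kim}, and our kernel is a modification of them. Orthogonal polynomials are used to perturb mixing distributions in \cite{Kim,PW}. Turning a non-monotone estimate into a crossing point by measuring a level set is monotone rearrangement \cite{DNP,CFG}. The polynomials in our lower bound are those of Meixner and Pollaczek. The logarithmic behavior of polynomials for weights with exponential tails is classical \cite{FGR}, and \cite{BK} studies it through the Meixner--Pollaczek generating function.

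\subsection{Notation}
We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, $x_-=\max(-x,0)$, and $\bI(\cdot)$ for an indicator. The total mass of a measure $M$ is $|M|$. Throughout, $N$ is large and
\[
\ell=\sqrt{2\log N},\qquad \nu=\frac{\ell^2\log\ell}{\pi^2}\sim\frac{\log N\log\log N}{\pi^2}.
\]
The constants $c,C>0$ and the terms $o(1)$ may depend on parameters that are declared fixed, but never on $x_o$ or on the tuning rule. For a known noise variance $\sigma^2$, all regrets are multiplied by $\sigma^2$.

\section{Our approach for tuning the threshold}

\subsection{Intuitive explanation of the rate}
This subsection is heuristic and is not used in the proofs. Let $S(\tau)$ be the expected number of entries with $|\tilde x_i|>\tau$, and let $f=-S'$. Then $R'=2(\tau S-f)$. The function $S$ is estimated by counting, so the difficulty lies in estimating the density $f$ at a point. The finite difference of SURE in \cite{MMB} does this with a box kernel. Since $f$ is entire, much better kernels exist.

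The hardest signals have $\tau_{opt}\approx\ell$. There $f$ may grow like $e^{\ell|u|}$ at distance $u$ to the left of $\tau_{opt}$, while it levels off on the right. To keep the variance small, a kernel must decay exponentially on the left. An analytic function whose modulus has such a corner oscillates near the corner with a logarithmically increased frequency, here $\ell\log\ell$ instead of $\ell$. The best variance is then $\nu S$, which explains the factor $\log\log N$. The regret is this variance divided by $R''/2$. The curvature $R''$ is of order $S$ for the hardest polynomially sparse signals, but only of order $S/\ell^2$ for signals with many entries of size $1/\ell$.

\subsection{Tuning scheme}\label{sec:scheme}
For $m\ge1$ and $x\ne0$ define
\[
\vartheta_m(x)=4x+\frac{x}{2\pi}\log\frac m{|x|},\qquad
K_m(x)=e^{-x^2/m-x_-/2}\,\frac{\sin\vartheta_m(x)}{\pi x},
\]
and put $K_m(0)=0$. Let $\hat S(\tau)=\sum_i\bI(|\tilde x_i|>\tau)$. Our estimate of $R'(\tau)/2$ is
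\[
\hat D_m(\tau)=\tau\hat S(\tau)-\ell\sum_{i=1}^N\Big[K_m\big(\ell(\tilde x_i-\tau)\big)+K_m\big(\ell(-\tilde x_i-\tau)\big)\Big].
\]
A larger $m$ gives a smaller bias and a larger variance. We use two values, $m_1=\ell^2$ and $m_2=26\log\ell$, and the cutoff $Q=\ell^{24}$. Set $\hat D(\tau)=\hat D_{m_1}(\tau)$ if $\hat S(\tau)>Q$, and $\hat D(\tau)=\hat D_{m_2}(\tau)$ otherwise. Our tuning rule $\hat\tau_N\in[0,\ell]$ is defined by
\begin{equation}\label{eq:rule}
\Phi(\hat\tau_N)=\frac12+\int_0^\ell\bI\big(\hat D(\tau)<0\big)\,\phi(\tau)\,d\tau .
\end{equation}
If $\hat D$ changes sign once, from negative to positive, then $\hat\tau_N$ is the crossing point. Otherwise \eqref{eq:rule} combines the crossings, so spurious local minima need no separate treatment.

\subsection{Roadmap}
Section \ref{sec:ideal} describes the shape of the ideal risk. Section \ref{sec:optimal} states the minimax theorem and the results from which it follows. Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:conclusion} lists some open directions.

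\section{The shape of the ideal risk}\label{sec:ideal}

\subsection{Convexity in the false alarm probability}
Let $M\neq0$ be a finite measure on $\mathbb{R}$ with a finite second moment, and let $R(\tau)=\int\bE(\eta(\mu+w_1;\tau)-\mu)^2M(d\mu)$. A vector $x_o$ corresponds to $M=\sum_i\delta_{x_{o,i}}$. For $\tau\geq 0$ define
\[
\langle h\rangle=\int\sum_\pm\int_{\tau\pm\mu}^\infty h(z)\phi(z)\,dz\,M(d\mu),\qquad
f(y)=\int\sum_\pm\phi(y\pm\mu)\,M(d\mu),
\]
and
\[
S=\langle1\rangle,\qquad D=\langle\tau-z\rangle=\tau S-f(\tau),\qquad V=\langle(\tau-z)^2\rangle,\qquad q=D/S.
\]
Then $S'=-f$, and $V$ is the part of the risk that comes from the entries that survive thresholding.

\begin{theorem}\label{thm:convex}
For every $M$ we have $R'=2D$ and
\begin{equation}\label{eq:ode}
R''(\tau)+\tau R'(\tau)=2V(\tau)>0 .
\end{equation}
Hence $D/\phi$ is strictly increasing, and $R$ is a strictly convex function of the false alarm probability $\alpha=2\bar\Phi(\tau)$.
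\end{theorem}

Quasi-convexity is an immediate consequence. Theorem \ref{thm:convex} also explains why it survives summation over the entries, although sums of quasi-convex functions need not be quasi-convex. We will use the following quantitative companion.

\begin{lemma}\label{lem:basic}
For every $M$ and $\tau\ge0$:
\begin{itemize}
\item[(a)] $S\ge2|M|\bar\Phi(\tau)$ and $f(\tau)\le(\tau+1)S$, so that $-1\le q\le\tau$;
\item[(b)] $q'=V/S-q^2\ge\frac1{48}(\tau+1)^{-2}$;
\item[(c)] if $|M|=N$, then $f(y+u)\le e^{\ell|u|}(f(y)+1)$ for all real $y,u$.
\end{itemize}
\end{lemma}
See Section \ref{pf:convex} for the proofs of both results.

\subsection{How flat can the risk be?}
\begin{definition}
The flatness of $x_o\in\mathbb{R}^N$ is
\[
\Lambda(x_o)=\max\Big\{1,\ \max_{0\le\tau\le\ell}\frac{S(\tau)}{V(\tau)+\ell|D(\tau)|}\Big\}.
\]
\end{definition}
At a zero of $D$ the ratio equals $2S/R''$. By Lemma \ref{lem:basic}(b), $\Lambda\le48(\ell+1)^2$. For $\rho\in(0,1]$, let $a_\rho$ be the unique positive solution of
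\[
\rho\,(a\sinh a-\cosh a+1)=1 .
\]

\begin{lemma}\label{lem:flat}
Fix $\rho\in(0,1]$ and $\beta\in(0,1)$.
\begin{itemize}
\item[(i)] If $\|x_o\|_0\le\rho N$, then $\Lambda(x_o)\le(1+o(1))\,\ell^2\tanh(a_\rho)/a_\rho$.
\item[(ii)] If $\|x_o\|_0\le N^\beta$, then $\Lambda(x_o)\le(1+o(1))/(1-\sqrt\beta)$.
\end{itemize}
\end{lemma}
See Section \ref{pf:flat} for the proof.

\section{Optimal tuning of the threshold}\label{sec:optimal}

\subsection{The minimax regret}
We consider three notions of regret:
\[
\cE_1=\bE R(\hat\tau)-\min_\tau R(\tau),\quad
\cE_2=\bE L(\hat\tau)-\min_\tau R(\tau),\quad
\cE_3=\bE\big[L(\hat\tau)-\min_\tau L(\tau)\big].
\]
The first is the criterion of \cite{MMB}, in expectation. The second accounts for using the same data to tune and to denoise. The third compares with an oracle that knows both $x_o$ and $w$.

\begin{theorem}\label{thm:main}
Fix $j\in\{1,2,3\}$, $\rho\in(0,1]$ and $\beta\in(0,1)$. As $N\to\infty$,
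\begin{align}
\inf_{\hat\tau}\sup_{\|x_o\|_0\le\rho N}\cE_j&\sim\frac{2\tanh a_\rho}{\pi^2a_\rho}\,(\log N)^2\log\log N,\label{eq:lin}\\
\inf_{\hat\tau}\sup_{\|x_o\|_0\le N^\beta}\cE_j&\sim\frac{\log N\,\log\log N}{\pi^2(1-\sqrt\beta)},\label{eq:poly}
\end{align}
where the infimum is over all measurable $\hat\tau:\mathbb{R}^N\to[0,\infty]$. The rule $\hat\tau_N$ in \eqref{eq:rule} attains both asymptotics for all $j$, $\rho$ and $\beta$.
\end{theorem}

\noindent\textbf{Remark:} The case $\rho=1$ places no restriction on $x_o$. There $a_1\approx1.1997$, and the constant in \eqref{eq:lin} is $2/(\pi a_1)^2\approx0.141$.
\medskip

The next lemma relates the three regrets. In it, the entries of $x_o$ are either deterministic or independent random variables that are independent of $w$. The measure $M$ is the sum of their laws, and $\tau_*$ is the minimizer of $R$ on $[0,\ell]$.

\begin{lemma}\label{lem:loss}
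Let $0<\epsilon<1$. There are random variables $\Xi_0,\Xi\ge0$ with $\bE\Xi_0\le1$ and $\bE\Xi\le C\ell^2/\epsilon$ such that
\begin{itemize}
\item[(a)] $L(\min\{\tau,\ell\})\le L(\tau)+\Xi_0$ for all $\tau\in[0,\infty]$;
\item[(b)] $|L(\tau)-L(\tau_*)-R(\tau)+R(\tau_*)|\le\epsilon\,(R(\tau)-R(\tau_*))+\Xi$ for all $\tau\in[0,\ell]$.
\end{itemize}
\end{lemma}
See Section \ref{pf:loss} for the proof. By (a), truncating a rule at $\ell$ increases each regret by at most $1$. For rules with values in $[0,\ell]$, (a) and (b) give
\begin{equation}\label{eq:order}
\cE_2\le\cE_3\le(1+\epsilon)\cE_1+C\ell^2/\epsilon .
\end{equation}
Since $\ell^2=o(\nu)$, it is enough to bound $\cE_1$ from above and $\cE_2$ from below.

\subsection{Accuracy of the tuning scheme}
Put $B=(\log m)/(2\pi)$ and $\nu_m=\ell^2B/\pi$, so that $\nu_{m_1}=\nu$. The estimate $\hat D_m(\tau)$ is a sum of $N$ independent terms. Let $\Gamma$ be the sum of their third absolute central moments.

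\begin{lemma}\label{lem:kernel}
Let $m\in\{m_1,m_2\}$. Uniformly in $x_o$ and $\tau\in[0,\ell]$:
\begin{itemize}
\item[(a)] $|\bE\hat D_m(\tau)-D(\tau)|\le e^{-m}(f(\tau)+1)$;
\item[(b)] if $S(\tau)\ge1$, then $\mathrm{Var}\,\hat D_m(\tau)\le(1+o(1))\nu_mS(\tau)$ and $\Gamma\le C\sqrt B\,\nu_m^{3/2}S(\tau)$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:upper}
Uniformly in $x_o\in\mathbb{R}^N$, the rule $\hat\tau_N$ satisfies $\cE_1\le(1+o(1))\,\Lambda(x_o)\,\nu$.
\end{theorem}
The proofs are in Sections \ref{pf:kernel} and \ref{pf:upper}. Together with Lemma \ref{lem:flat} and \eqref{eq:order}, this gives the upper bounds in Theorem \ref{thm:main}.
\medskip

\noindent\textbf{Remark:} Suppose, as in \cite{MMB}, that $\tau_{opt}\le\tau_{\max}$. By Lemma \ref{lem:basic}(b), the number $\frac1{48}(\tau_{\max}+2)^{-2}$ is a lower bound for $V/S$ when $\tau\le\tau_{\max}+1$, and for $q$ when $\tau\ge\tau_{\max}+1$. Hence $\Lambda\le48(\tau_{\max}+2)^2$, and the regret is $\mathcal{O}(\log N\log\log N)$. The rule does not need to know $\tau_{\max}$.

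\subsection{A lower bound for every tuning rule}
\begin{theorem}\label{thm:lower}
For every rule with values in $[0,\ell]$, the supremum of $\cE_2$ over either class of Theorem \ref{thm:main} is at least $1-o(1)$ times the corresponding right-hand side.
\end{theorem}
This completes Theorem \ref{thm:main}. The proof, in Section \ref{pf:lower}, builds a least favorable perturbation from the following polynomial.

\begin{lemma}\label{lem:poly}
Fix $\epsilon\in(0,1/4)$. Let $n\to\infty$, let $\kappa\in(0,1)$ satisfy $\log(1/\kappa)=\mathcal{O}(\log n)$, and put $\omega(x)=e^{-2\epsilon x}/(e^{-x}+\kappa)$. There is a real polynomial $P$ of degree at most $n$, with coefficients bounded in absolute value by $C2^n$, such that
\[
P(0)=1,\qquad\int_{\mathbb{R}} P^2\omega\le\frac{2\pi^2+o(1)}{\log n}.
\]
\end{lemma}
See Section \ref{pf:poly} for the proof.

\section{Proofs of the main results}\label{sec:proofs}

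\subsection{Proofs of Theorem \ref{thm:convex} and Lemma \ref{lem:basic}}\label{pf:convex}
The loss is absolutely continuous, with
\begin{equation}\label{eq:Lprime}
L'(\tau)=2\sum_i\big(\tau-\mathrm{sgn}(\tilde x_i)w_i\big)\bI(|\tilde x_i|>\tau).
\end{equation}
Taking the expectation of one term and integrating against $M$ gives $R'=2D$. With $y=\tau\pm\mu$, the corresponding term of $D$ is $\tau\bar\Phi(y)-\phi(y)$, and its derivative in $\tau$ is $\bar\Phi(y)+(y-\tau)\phi(y)$. Its contribution to $D'+\tau D$ is therefore
\[
(1+\tau^2)\bar\Phi(y)+(y-2\tau)\phi(y)=\int_y^\infty(\tau-z)^2\phi(z)\,dz .
\]
This proves \eqref{eq:ode}, that is, $(D/\phi)'=V/\phi$. Finally, $dR/d\alpha=-D/\phi$ decreases strictly in $\tau$, so it increases strictly in $\alpha$.

We turn to the lemma. The first claim in (a) holds because $\bP(|\mu+w_1|>\tau)$ is smallest at $\mu=0$. The ratio $f(y)/\phi(y)=\int2e^{-\mu^2/2}\cosh(\mu y)M(d\mu)$ is non-decreasing for $y\ge0$. Hence $f(\tau)/S\le\phi(\tau)/\bar\Phi(\tau)\le\tau+1$.

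For (b), use $D'=V-\tau D$ and $f/S=\tau-q$ to get $q'=V/S-q^2$. This is the variance of $z$ under the probability measure $\langle\cdot\rangle/S$. For $z>\tau-|\mu|$ we have $\phi(z)\le(\tau+1)\bar\Phi(\tau-|\mu|)$, so this measure has a density bounded by $2(\tau+1)$. A density bounded by $b$ has variance at least $1/(12b^2)$.

For (c), the function $\log\max\{\phi(\cdot),\phi(\ell)\}$ is $\ell$-Lipschitz. Thus $\phi(z+u)\le e^{\ell|u|}(\phi(z)+\phi(\ell))$, and it remains to note that $2N\phi(\ell)<1$. \qed

\subsection{Proof of Lemma \ref{lem:flat}}\label{pf:flat}
For $M=\delta_{a/\tau}$ with $a\ge0$, the substitution $v=\tau(\tau-z)$ gives
\begin{equation}\label{eq:atom}
\big\langle h(\tau(\tau-z))\big\rangle=\frac{\phi(\tau)}\tau\sum_\pm\int_{-\infty}^{\pm a}h(v)\,e^{v-v^2/(2\tau^2)}dv .
\end{equation}
Hence, as $\tau\to\infty$ and locally uniformly in $a$,
\begin{equation}\label{eq:limits}
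\frac{\tau}{2\phi(\tau)}\big(S,\tau D,\tau^2V\big)\to\big(\cosh a,\ a\sinh a-\cosh a,\ (a^2+2)\cosh a-2a\sinh a\big).
\end{equation}
For $M=(1-\rho)\delta_0+\rho\delta_{a_\rho/\tau}$, the definition of $a_\rho$ turns this limit into
\begin{equation}\label{eq:mix}
\big(\rho a_\rho\sinh a_\rho,\ 0,\ \rho a_\rho^2\cosh a_\rho\big).
\end{equation}
Fix a small $\epsilon>0$. Below, $\tau_0$ is a sufficiently large constant.

\emph{Part (i).} Let $\gamma=a_\rho\coth a_\rho$, $\lambda=a_\rho\tanh a_\rho-1$, and $h(v)=v^2-\lambda v-\gamma$. The derivative of \eqref{eq:atom} in $a$ is a positive multiple of $h(a)e^a-h(-a)e^{-a}$, and hence of
\[
a\tanh a-\gamma\,\frac{\tanh a}a-\lambda .
\]
This expression is increasing and vanishes at $a_\rho$. So, for every $\tau>0$, \eqref{eq:atom} is smallest at $a=a_\rho$. If $\|x_o\|_0\le\rho N$, it follows that $\tau^2V-\lambda\tau D-\gamma S$ is at least its value for the measure $N(1-\rho)\delta_0+N\rho\delta_{a_\rho/\tau}$. By \eqref{eq:mix}, that value is $N\cdot o(\phi(\tau)/\tau)$ as $\tau\to\infty$. By Lemma \ref{lem:basic}(a), it is at least $-\epsilon S$ for $\tau\ge\tau_0$. Therefore $V+\ell|D|\ge(\gamma-\epsilon)S/\ell^2$ on $[\tau_0,\ell]$. On $[0,\tau_0]$ we have $S/V\le48(\tau_0+1)^2$.

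\emph{Part (ii).} Fix $0<\lambda<1-\sqrt\beta$ and $\sqrt\beta<b<1-\lambda$. Let $h(z)=(\tau-z)^2-\lambda\tau(\tau-z)$, so that $\langle h\rangle=V-\lambda\tau D$, and let $\tau\in[\tau_0,\ell]$. By \eqref{eq:limits} with $a=0$, the zero entries satisfy $\langle h\rangle\ge(\lambda-\epsilon)\langle1\rangle$. For the other entries we use $h(z)\ge1-\tau^2\bI(z>b\tau)$. This gives
\[
V+\ell|D|\ge(\lambda-\epsilon)S-2N^\beta\tau^2\bar\Phi(b\tau).
\]
Since $S\ge2N\bar\Phi(\tau)$, the subtracted term is at most
\[
C\ell^3N^{\beta-1}e^{(1-b^2)\ell^2/2}S=C\ell^3N^{\beta-b^2}S=o(S).
\]
For $\tau\le\tau_0$, each zero entry contributes at most $-c$ to $D$, and each other entry at most $\tau_0$. Hence $\ell|D|\ge N\ge S$ there. Let $\epsilon\to0$ and $\lambda\to1-\sqrt\beta$. \qed

\subsection{Proof of Lemma \ref{lem:loss}}\label{pf:loss}
By \eqref{eq:Lprime}, $L'(\tau)\ge-2\sum_i(|w_i|-\tau)_+$. Thus (a) holds with $\Xi_0=\sum_i(|w_i|-\ell)_+^2$, and $\bE\Xi_0\le4N\phi(\ell)/\ell^3\le1$.

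On $[0,\ell]$ the risk is monotone on each side of $\tau_*$. Hence (b) holds with
\[
\Xi=\int_0^\ell\big(|L'-R'|-\epsilon|R'|\big)_+d\tau .
\]
By \eqref{eq:Lprime}, $\mathrm{Var}\,L'\le4V$. Since $(|x|-y)_+\le x^2/(4y)$ for $y>0$, the integrand has mean at most $\min\{2\sqrt V,\,V/(2\epsilon|D|)\}$. Put $U=e^{\tau^2/2}D$. Then $U'=e^{\tau^2/2}V\ge V$, $V/|D|=U'/|U|$, and $|U|\le\ell N^2$. The set where $|U|>1$ contributes at most $\epsilon^{-1}\log(\ell N^2)$ to $\bE\Xi$. By the Cauchy--Schwarz inequality, the set where $|U|\le1$ contributes at most $2\sqrt{2\ell}$. \qed

\subsection{Proof of Lemma \ref{lem:kernel}}\label{pf:kernel}
\textbf{Step I: The bias.} We have $D-\bE\hat D_m=\int K_m(x)f(\tau+x/\ell)\,dx-f(\tau)$. For $\mathrm{Im}\,x\ge0$, with $\arg x\in[0,\pi]$, let
\[
E(x)=\exp\Big(-\frac{x^2}m+4ix+\frac{ix}{2\pi}(\log m-\log x)\Big),\qquad E(0)=1 .
\]
This function is continuous, and it is analytic in the open half plane. For real $x\neq 0$ we have $K_m(x)=\mathrm{Im}\,E(x)/(\pi x)$. The function $f$ is entire, with $|f(y+iu)|\le e^{u^2/2}f(y)$.

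Apply Cauchy's theorem to $E(x)f(\tau+x/\ell)/x$ on the strip $0\le\mathrm{Im}\,x\le m$, indented at $0$. The Gaussian factor in $E$ removes the vertical sides, and the indentation contributes $-i\pi f(\tau)$. Taking imaginary parts gives
\[
D-\bE\hat D_m=\frac1\pi\,\mathrm{Im}\int_{\mathrm{Im}\,x=m}\frac{E(x)f(\tau+x/\ell)}x\,dx .
\]
Write $x=m(v+i)$. Since $v\arg(v+i)\le1$ and $\log|v+i|\le v^2/2$,
\[
\frac{\log|E(x)|}m=-3-v^2+\frac{v\arg(v+i)+\log|v+i|}{2\pi}\le-2.8-0.9v^2 .
\]
By Lemma \ref{lem:basic}(c) and $m\le\ell^2$, we have $|f(\tau+x/\ell)|\le e^{m/2+m|v|}(f(\tau)+1)$. The product of the two bounds is at most $e^{-m(1+v^2/2)}(f(\tau)+1)$, and $|dx/x|\le dv$. This proves (a).

\medskip\noindent
\textbf{Step II: The moments.} Let $k(x)=|\sin\vartheta_m(x)|/(\pi|x|)$. As $B\to\infty$,
\[
\vartheta_m(v/B)=v\Big(1+\frac{4+(2\pi)^{-1}\log(B/|v|)}B\Big)\to v ,
\]
and $k(v/B)/B\le C\min\{1+|\log|v||,\,1/|v|\}$. By dominated convergence,
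\[
\int k^2=(1+o(1))B/\pi,\qquad\int k^3\le CB^2 .
\]

The $i$th term of $\hat D_m$ is $\tau\bI(|\tilde x_i|>\tau)-X_i^+-X_i^-$, where $X_i^\pm=\ell K_m(\ell(\pm|\tilde x_i|-\tau))$. Let $p\in\{2,3\}$ and $\delta=B^{-1/4}$. For $x\le\delta$, Lemma \ref{lem:basic}(c) and the factor $e^{-x_-/2}$ give $|K_m(x)|^pf(\tau+x/\ell)\le e^\delta k(x)^p(f(\tau)+1)$. For $x>\delta$ we have $|K_m(x)|\le1/\delta$. Hence
\begin{align*}
\sum_i\bE\big(|X_i^+|^p+|X_i^-|^p\big)&=\ell^{p-1}\int|K_m(x)|^pf(\tau+x/\ell)\,dx\\
&\le\ell^{p-1}\Big(e^\delta(f(\tau)+1)\int k^p+\delta^{-p}\ell S\Big).
\end{align*}
Since $f(\tau)+1\le(\tau+2)S$, this is at most $(1+o(1))\nu_mS$ for $p=2$, and at most $C\ell^3B^2S$ for $p=3$. The $p$th moments of the indicator terms add up to at most $\ell^pS$. The bound on $\Gamma$ follows.

The terms $X_i^-$ correspond to $x\le-\ell\tau$, so
\[
\sum_i\bE(X_i^-)^2\le\ell(\tau+2)S\int_{x\le-\ell\tau}k^2 .
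\]
This is at most $3S$ if $\tau\ge1$, and at most $C\ell BS$ if $\tau<1$. These bounds and $\ell^2S$ are all $o(\nu_mS)$. Minkowski's inequality now gives the bound on the variance. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}
All thresholds in this proof lie in $[0,\ell]$, so $|q|\le\ell$. We write $\Lambda=\Lambda(x_o)$.

\medskip\noindent
\textbf{Step I: Reduction to sign errors.} Let $\mathcal A=\{\tau:\hat D(\tau)<0\}$. By \eqref{eq:rule}, the sets $\mathcal A$ and $[0,\hat\tau_N]$ have the same Gaussian measure. Since $D/\phi$ is increasing, $\int_0^{\hat\tau_N}D\le\int_{\mathcal A}D$. Also $\int_0^{\tau_*}D=\int_{\{D<0\}}D$, and $R(\tau_*)\le\min R+1$ by Lemma \ref{lem:loss}(a). Therefore
\[
\cE_1\le1+2\int_0^\ell|D(\tau)|\;\bP\big(\bI(\hat D(\tau)<0)\ne\bI(D(\tau)<0)\big)\,d\tau .
\]
The set where $|D|<\ell$ contributes $\mathcal O(\ell^2)$. If the scheme selects $m_1$ although $S<Q/2$, or $m_2$ although $S>2Q$, then $|\hat S-S|\ge S/2$. This has probability at most $4/S$ by Chebyshev's inequality, so it also contributes $\mathcal O(\ell^2)$. Let $p_m(\tau)$ be the probability of a sign error of $\hat D_m(\tau)$. We obtain $\cE_1\le I_1+I_2+\mathcal O(\ell^2)$, where
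\[
I_1=2\int_{\{|D|\ge\ell,\ S\ge Q/2\}}|D|\,p_{m_1},\qquad I_2=2\int_{\{|D|\ge\ell,\ S\le2Q\}}|D|\,p_{m_2}.
\]

\noindent
\textbf{Step II: The probability of a sign error.} On both domains $S\ge1$, and the relevant bias is at most $1$ by Lemma \ref{lem:kernel}(a). A sign error therefore requires a one-sided deviation of at least $(1-1/\ell)|D|$ from the mean.

We use the non-uniform Berry--Esseen inequality of Bikelis; see \cite{CS}. It states that a sum $X$ of independent centered variables, with variance $s^2$ and total third absolute moment $\Gamma$, satisfies $|\bP(X\le y)-\Phi(y/s)|\le C\Gamma/(s+|y|)^3$. With $z=|q|\sqrt{S/\nu_m}$, Lemma \ref{lem:kernel}(b) gives
\begin{equation}\label{eq:BE}
p_m\le\bar\Phi\big((1-o(1))z\big)+\min\big\{1,C\sqrt{B/S}\,z^{-3}\big\}\le C\sqrt B\min\{1,z^{-3}\}.
\end{equation}
Since $|D|=z\sqrt{\nu_mS}$, it follows that
\begin{equation}\label{eq:crude}
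|D|\,p_m\le C\sqrt B\min\Big\{\sqrt{\nu_mS},\ \frac{\nu_m^{3/2}}{\sqrt S\,q^2}\Big\}\le\frac{C\sqrt B\,\nu_m}{|q|}.
\end{equation}

\noindent
\textbf{Step III: A window around the optimum.} For $0<\delta\le1/4$ let $\mathcal J_\delta=\{\tau:|q|\le\delta/(\ell\Lambda)\}$. Since $q$ is increasing, this set is an interval or is empty. On it, the definition of $\Lambda$ gives
\[
q'=V/S-q^2\ge1/\Lambda-2\ell|q|\ge(1-2\delta)/\Lambda .
\]
Its length is thus at most $4\delta/\ell$. By Lemma \ref{lem:basic}(a), $S$ varies on it by a factor of at most $e^{8\delta}$. Changing variables from $\tau$ to $q$, we get for every non-increasing $\Psi\ge0$
\begin{equation}\label{eq:window}
2\int_{\mathcal J_\delta}|D|\,\Psi\big(|q|\sqrt{S/\nu_m}\big)\,d\tau\le\frac{4e^{8\delta}}{1-2\delta}\,\Lambda\nu_m\int_0^\infty z\Psi(z)\,dz .
\end{equation}

\noindent
\textbf{Step IV: Discussion of $I_1$.} Take $m=m_1$ and $\delta=1/\ell$. We use the first bound in \eqref{eq:BE}, with $B/S\le2B/Q\to0$. Since $\int_0^\infty z\bar\Phi(z)dz=1/4$, inequality \eqref{eq:window} bounds the contribution of $\mathcal J_\delta$ by $(1+o(1))\Lambda\nu$. Outside $\mathcal J_\delta$ we have $|q|\ge c\ell^{-4}$, so \eqref{eq:crude} gives $|D|p_m\le CB^2\ell^{3-12+8}\le C$. Hence $I_1\le(1+o(1))\Lambda\nu+C\ell$.

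\medskip\noindent
\textbf{Step V: Discussion of $I_2$.} Take $m=m_2$ and $\delta=1/4$. By \eqref{eq:BE} and \eqref{eq:window}, the set $\mathcal J_\delta$ contributes at most $C\sqrt B\Lambda\nu_m$. By \eqref{eq:crude}, the set where $q>\ell/4$ contributes at most $C\sqrt B\nu_m$.

On the rest of the domain, $|q|\ge q_0=1/(4\ell\Lambda)$ and $q\le\ell/4$. Moreover, $2N\bar\Phi(\tau)\le S\le2Q$ forces $\tau\ge\ell/2$. Hence $-S'/S=\tau-q\ge\ell/4$. Changing variables to $y=S(\tau)$ in \eqref{eq:crude} bounds this part by
\[
\frac{C\sqrt B}\ell\int_0^\infty\min\Big\{\sqrt{\nu_my},\ \frac{\nu_m^{3/2}}{\sqrt y\,q_0^2}\Big\}\frac{dy}y=\frac{4C\sqrt B\,\nu_m}{\ell q_0}=16C\sqrt B\,\Lambda\nu_m .
\]
For $m=m_2$ we have $\sqrt B\nu_m\le C\ell^2(\log\log\ell)^{3/2}=o(\nu)$. Thus $I_2=o(\Lambda\nu)$. Since $\Lambda\ge1$ and $\ell^2=o(\nu)$, the proof is complete. \qed

\subsection{Proof of Lemma \ref{lem:poly}}\label{pf:poly}
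Let $\psi=2\pi\epsilon$. For $|z|<1$ put
\[
\xi(z)=\epsilon+\frac1{2\pi i}\log\frac{1-ze^{-i\psi}}{1-ze^{i\psi}}=\epsilon+\frac1\pi\sum_{k\ge1}\frac{\sin k\psi}kz^k .
\]
The series shows that $2\,\mathrm{Re}\,\xi$ is the Poisson integral of the indicator of the arc $|\theta|<\psi$. In particular, $0<\mathrm{Re}\,\xi<1/2$. Differentiation gives
\[
\xi'(z)=\frac{\sin\psi}{\pi(1-ze^{i\psi})(1-ze^{-i\psi})}.
\]
Writing the sine in terms of exponentials gives
\[
\sin\big(\pi\xi(z_1)+\pi\xi(z_2)\big)=\pi(1-z_1z_2)\sqrt{\xi'(z_1)}\sqrt{\xi'(z_2)},
\]
where the square root is positive at $0$. Define real polynomials $p_k$, of degree at most $k$, by
\[
G(z,x)=\sqrt{\xi'(z)}\;\kappa^{1/2-\xi(z)}e^{-(\xi(z)-\epsilon)x}=\sum_{k\ge0}p_k(x)z^k .
\]
For $0<\mathrm{Re}\,s<1$ we have $\int e^{-sx}(e^{-x}+\kappa)^{-1}dx=\pi\kappa^{s-1}/\sin\pi s$. Consequently $\int G(z_1,x)G(z_2,x)\omega(x)dx=1/(1-z_1z_2)$, so the $p_k$ are orthonormal for $\omega$. Let
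\[
H=\sum_{k\le n}p_k(0)^2,\qquad P=H^{-1}\sum_{k\le n}p_k(0)\,p_k .
\]
Then $P(0)=1$ and $\int P^2\omega=1/H$.

We now bound $H$ from below. We have $|G(z,0)|\le|\xi'(z)|^{1/2}$, and the integrals of $|\xi'|^{1/2}$ over the circles $|z|=r<1$ are bounded. Thus $|p_k(0)|\le C$. Take $r=1-(\log n)/n$, so that $\sum_{k>n}p_k(0)^2r^{2k}=o(1)$. By Parseval's identity,
\[
H\ge\frac1{2\pi}\int_{-\pi}^\pi|\xi'(re^{i\theta})|\,\kappa^{1-2\mathrm{Re}\,\xi(re^{i\theta})}\,d\theta-o(1).
\]
Keep only the two arcs on which $v=\psi-|\theta|$ lies in $[(\log n)^3/n,\,1/\log n]$. There $|\xi'|=(1+o(1))/(2\pi v)$. The tail bound for the Poisson kernel gives $1-2\mathrm{Re}\,\xi\le C(1-r)/v\le C/(\log n)^2$, so the power of $\kappa$ is $1-o(1)$. Integration yields $H\ge(1-o(1))(\log n)/(2\pi^2)$.

Finally, $|G(z,x)|\le C$ for $|z|=1/2$ and complex $|x|\le1$. By Cauchy's estimates, the coefficients of $p_k$ are at most $C2^k$ in absolute value. Hence those of $P$ are at most $C2^n$. \qed

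\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}
We construct a one-parameter family of priors along which the optimal threshold moves, while the Fisher information is as small as possible. Fix $\epsilon\in(0,1/4)$ and put
\[
T=\sqrt{1-\epsilon}\;\ell,\qquad\kappa=T^{-6},\qquad\zeta=T^{-7},\qquad n=\lfloor T^2/(\log T)^2\rfloor .
\]

\noindent
\textbf{Step I: A base measure with optimal threshold $T$.} For the class $\|x_o\|_0\le\rho N$, fix $\rho'\in(0,\rho)$ and let
\begin{gather*}
a_*=a_{\rho'},\qquad F=2N\phi(T)\rho'a_*\sinh a_*,\qquad\Lambda_0=T^2\tanh(a_*)/a_*,\\
M^a=N(1-\rho')\delta_0+N\rho'\delta_{a/T}.
\end{gather*}
For the class $\|x_o\|_0\le N^\beta$, fix $b\in(0,\sqrt\beta)$, require $\epsilon<\min\{b,\beta-b^2\}$, and let
\[
a_*=\Lambda_0=\frac1{1-b},\qquad F=2N\phi(T),\qquad M^a=N\delta_0+\frac{aF}{T^3\bar\Phi(bT)}\,\delta_{(1-b)T}.
\]
In both cases $F$ is a constant multiple of $N^\epsilon$. With $\mu_j=(1-\epsilon+j\zeta)T$, define
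\begin{equation}\label{eq:base}
M_0=M^a+\frac{\kappa F}{\phi(0)}\,\delta_T+\frac{\kappa F}{n+1}\sum_{j=0}^n\frac{\delta_{\mu_j}}{\phi(T-\mu_j)} .
\end{equation}
The last two terms have mass at most $N^{\epsilon+\epsilon^2+o(1)}$. The atom at $(1-b)T$ has mass at most $N^{\epsilon+b^2+o(1)}$. Hence $|M_0|\sim N$, and the mass away from $0$ is $(\rho'+o(1))N$ in the first case and $o(N^\beta)$ in the second.

We evaluate $(S,D,V)$ at $\tau=T$. The last two terms of \eqref{eq:base} contribute $\mathcal O(\kappa F)$, $\mathcal O(\kappa FT)$ and $\mathcal O(\kappa FT^2)$. These are negligible compared with $F/T$, $F/T^2$ and $F/T^3$, respectively. The atoms at $0$ and $a/T$ are covered by \eqref{eq:limits}. The atom at $(1-b)T$ contributes, up to factors $1+o(1)$,
\[
aFT^{-3}\big(1,\ (1-b)T,\ (1-b)^2T^2\big).
\]
It follows that $T^2D(T)/F$ converges to a positive multiple of $\rho'(a\sinh a-\cosh a+1)-1$ in the first case, and to $a(1-b)-1$ in the second. Both limits increase strictly in $a$ and vanish at $a_*$. By continuity we can choose $a=a_*+o(1)$ such that
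\begin{equation}\label{eq:calib}
D(T)=0,\qquad S(T)\sim F/T,\qquad V_*\triangleq V(T)\sim F/(T\Lambda_0).
\end{equation}

Let $f_0$ be the function $f$ of $M_0$. The atom at $0$ gives $f_0\ge cN\phi$. In the first case, $M^a$ contributes $2N\phi(y)[1-\rho'+\rho'e^{-a^2/(2T^2)}\cosh(ay/T)]$ to $f_0(y)$, and the logarithm of the bracket is $(a/T)$-Lipschitz. In the second case it contributes at least $2N\phi(y)$. Adding the atom at $T$, we obtain in both cases, uniformly in real $u$,
\begin{equation}\label{eq:floor}
f_0(T+u)\ge(1-o(1))\,F\,e^{-u^2/2-C|u|/T}\big(e^{-Tu}+\kappa\big).
\end{equation}

\noindent
\textbf{Step II: The perturbation.} Take $P$ from Lemma \ref{lem:poly}, and define $c_j$ and the signed measure $\Delta$ by
\[
\tilde P(x)=P\Big(\frac{e^{\zeta x}-1}\zeta\Big)=\sum_{j=0}^nc_je^{j\zeta x},\qquad
\Delta=\sum_{j=0}^n\frac{c_j\,\delta_{\mu_j}}{\phi(T-\mu_j)} .
\]
Then $\sum_j|c_j|\le e^{Cn\log T}=N^{o(1)}$. The function $g(y)=\int\phi(y-\mu)\Delta(d\mu)$ satisfies $g(T+u)=e^{-u^2/2-\epsilon Tu}\tilde P(Tu)$. In particular, $g(T)=1$. By \eqref{eq:floor} and $C|u|/T\le u^2/4+C^2/T^2$,
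\[
\int_{\mathbb{R}}\frac{g^2}{f_0}\le\frac{1+o(1)}{FT}\int_{\mathbb{R}}\tilde P(x)^2\omega(x)\,e^{-x^2/(4T^2)}dx .
\]

On $|x|>T^3$ we use $\tilde P^2\le N^{o(1)}e^{|x|}$ and $\omega\le T^6$. This part of the last integral is at most $N^{o(1)}e^{-T^4/5}$. On $|x|\le T^3$ we substitute $x'=(e^{\zeta x}-1)/\zeta$. Here $x'=x+\mathcal O(1/T)$, $dx'/dx=1+o(1)$, and $\log\omega$ is $1$-Lipschitz. This part is therefore at most $(1+o(1))\int P^2\omega$.

For $y\ge0$ we have $|g(-y)|\le N^{o(1)}e^{-(1-2\epsilon)T^2/2}\phi(y)\le\phi(y)$. Hence $\int_0^\infty g(-y)^2/f_0(y)\,dy\le C/N$. Let $\dot f(y)=g(y)+g(-y)$. Since $\log n\sim2\log T$, Lemma \ref{lem:poly} and Minkowski's inequality give
\begin{equation}\label{eq:info}
\dot f(T)=1+o(1),\qquad\int_0^\infty\frac{\dot f^2}{f_0}\le(1+o(1))J,\qquad J\triangleq\frac{\pi^2}{FT\log T}.
\end{equation}
By the Cauchy--Schwarz inequality, \eqref{eq:calib} and \eqref{eq:info},
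\begin{equation}\label{eq:tail}
T\Big|\int_T^\infty\dot f\,\Big|\le(1+o(1))\,T\sqrt{S(T)J}=o(1).
\end{equation}

\noindent
\textbf{Step III: The family of priors.} Let $s_0=\pi/(\epsilon\sqrt J)=N^{\epsilon/2+o(1)}$, and let $M_s=M_0+s\Delta$ for $|s|\le s_0$. The relative change of each atom is at most $s_0|c_j|(n+1)/(\kappa F)\le N^{-\epsilon/2+o(1)}$. Hence
\[
(1-o(1))M_0\le M_s\le(1+o(1))M_0 .
\]
Given $s$, draw the magnitudes $|x_{o,i}|$ independently from $M_s/|M_s|$ and give them independent uniform signs. The $\tilde x_i$ are then independent, with the even density $(f_0+s\dot f)/(2|M_s|)$. The score of one observation is the centered version of $\dot f/(f_0+s\dot f)$. By \eqref{eq:info}, the Fisher information of $\tilde x$ about $s$ is at most $(1+o(1))J$, uniformly in $s$.

Let $R_s,D_s,V_s$ correspond to the measure $NM_s/|M_s|$. Since $D$ is linear in the measure, \eqref{eq:calib}, \eqref{eq:info} and \eqref{eq:tail} give $D_s(T)=-s+o(s_0)$. Consider the window
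\[
|\tau-T|\le2s_0/V_*=N^{-\epsilon/2+o(1)} .
\]
Each term of $V_s$ has the form $\int_{\pm\mu}^\infty v^2\phi(v+\tau)dv$. Differentiating and splitting at $|z|=2\ell$ gives $|V_s'|\le\langle|z|(\tau-z)^2\rangle\le2\ell V_s+1$. Since $V_*\to\infty$, it follows that $V_s=(1+o(1))V_*$ on the window. Integrating $(D_s/\phi)'=V_s/\phi$, we obtain, uniformly on the window,
\[
D_s(\tau)=V_*(\tau-T)-s+o(s_0).
\]
In particular, the minimizer $\tau_s$ of $R_s$ lies in the window, and so in $[0,\ell]$.

Given a rule $\hat\tau$, let $\hat s$ be $V_*(\hat\tau-T)$ clipped to $[-2s_0,2s_0]$. By quasi-convexity, clipping a threshold to the window does not increase $R_s$. Hence
\begin{equation}\label{eq:quad}
R_s(\hat\tau)-R_s(\tau_s)\ge R_s\Big(T+\frac{\hat s}{V_*}\Big)-R_s\Big(T+\frac s{V_*}\Big)=\frac{(\hat s-s)^2+o(s_0^2)}{V_*}.
\end{equation}

\noindent
\textbf{Step IV: Conclusion.} Draw $s$ from the density $s_0^{-1}\cos^2(\pi s/(2s_0))$ on $[-s_0,s_0]$. This density vanishes at the endpoints and has Fisher information $\pi^2/s_0^2=\epsilon^2J$. The van Trees inequality \cite{GL} states that $\bE(\hat s-s)^2$ is at least the reciprocal of the sum of this information and the average Fisher information of the data. With \eqref{eq:calib} and \eqref{eq:quad}, it gives
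\[
\bE\big[R_s(\hat\tau)-R_s(\tau_s)\big]\ge\frac{1-o(1)}{(1+\epsilon^2)V_*J}=\frac{1-o(1)}{1+\epsilon^2}\cdot\frac{\Lambda_0T^2\log T}{\pi^2}.
\]
For each realization of $x_o$, the smallest risk is at most the risk at $\tau_s$. Lemma \ref{lem:loss}(b), applied conditionally on $s$, therefore shows that the prior average of $\cE_2$ is at least
\[
\bE\big[L(\hat\tau)-L(\tau_s)\big]\ge(1-\epsilon)\,\bE\big[R_s(\hat\tau)-R_s(\tau_s)\big]-\frac{C\ell^2}\epsilon\ge\frac{(1-\epsilon)^2-o(1)}{1+\epsilon^2}\,\Lambda_0\nu .
\]
By Step I and the Chernoff bound, $x_o$ violates the sparsity constraint with probability at most $e^{-N^c}$. Since $\hat\tau\le\ell$, we always have $\cE_2\le CN\ell^2$. Such signals thus contribute at most $o(1)$ to the average, and the same lower bound holds for the supremum over the class. Let $\epsilon\to0$, and then $\rho'\to\rho$ or $b\to\sqrt\beta$. \qed

\section{Conclusions}\label{sec:conclusion}
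We have shown that (i) the risk of soft thresholding is strictly convex in the false alarm probability, and (ii) the minimax regret of tuning the threshold is given by \eqref{eq:lin} and \eqref{eq:poly}. The search for better estimates of the derivative of the risk was left open in \cite{MMB}. For the denoising problem, no estimate can improve on the scheme of Section \ref{sec:scheme} in the asymptotic minimax sense.

Several questions remain. Our results are asymptotic, and the constants in the scheme were chosen to keep the proofs short. In particular, $Q$ exceeds $N$ at practical sizes, so a finite-sample calibration would need separate work. We have also assumed that the noise level is known. Finally, it is open whether the same constants govern the iterates of AMP and the choice of the regularization parameter of the LASSO.

\end{document}
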